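# Conditioning on the First Draw: A Recursive Approach to Listwise Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Wu, Hsieh and Sharpnack (2018), which bounds the excess risk of listwise maximum likelihood by an entropy integral. The original argument represents a ranking by independent exponential variables, estimates the worst-case effect of moving an item through the list, and applies McDiarmid's inequality. We replace these three steps with one recursion, obtained by conditioning on the item ranked first. The only calculation specific to the likelihood is one gradient. The proof keeps the original hypotheses and gives a stronger conclusion: the bound holds in expectation, has an explicit constant, and no longer contains the factor $\ln m$, where $m$ is the number of items. We conclude by showing that the remaining dependence on the numbers of users and items cannot be improved.

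## 1. Introduction

We study how well personalized scores can be learned when each of $n$ users supplies one ranking of $m$ items. Users are independent, so the difficulty lies within a single list, whose log-likelihood is a sum of $m$ dependent terms. We show that this sum concentrates by comparing an urn with the same urn after one item has been removed. We first review the earlier work.

### 1.1. A brief history of listwise risk bounds

The model goes back to Luce (1959) and Plackett (1975), and was brought to learning to rank by Cao et al. (2007) and Xia et al. (2008). Lan et al. (2009) proved generalization bounds for listwise losses, and Tewari and Chaudhuri (2015) examined how such bounds depend on the length of the list. A separate line of work bounds the error in the scores for particular parameter sets. Hajek et al. (2014) and Seshadri et al. (2020) treat scores shared by all users, and Oh et al. (2015) treat low-rank score matrices.

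In their analysis of SQL-Rank, Wu et al. (2018, Theorem 2) allow an arbitrary class $\mathcal Z$ of bounded log-weights. They bound the excess risk by $O_{\mathbb P}(n^{-1}\sqrt m\,\ln m\cdot g(\mathcal Z))$, where $g$ is an entropy integral. Theirs is the closest work to ours, and the only proof of this theorem that we know. Its combination of exponential variables and McDiarmid's inequality also appears in Wang et al. (2020), for a setwise loss, and in Borga and Dubach (2026), for increasing subsequences. Ben-Hamou et al. (2018) prove concentration in the same urn model by coupling and the entropy method, but for sums of item values. Such sums are constant when the whole list is drawn.

We keep the outer frame of Wu et al.: optimality bounds the risk by a centered process, and the chaining bound of Dudley (1967) controls its supremum. What changes is the proof that the process has sub-Gaussian increments, which is the part that concerns rankings. Our strategy is to control the expected future value of an additive functional and then apply Hoeffding's lemma one step at a time. This strategy is classical (Hoeffding, 1963; Azuma, 1967), and Glynn and Ormoneit (2002) use it for Markov chains through the Poisson equation. Our contribution is the observation that, for the urn, the required control follows from subtracting two copies of the first-step equation.

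### 1.2. Contributions of this work

- We prove a concentration inequality for sums over the successive contents of a weighted urn, by induction on the size of the urn (Theorem 1).
- We deduce the theorem of Wu et al. at full strength (Corollary 1). The proof uses no auxiliary random variables, no rearrangement of permutations and no harmonic sums.
- The same proof removes the factor $\ln m$ (Theorem 2), and the resulting rate is sharp (Proposition 1).

The upper bound relies on two textbook facts, Hoeffding's lemma and Dudley's bound. The original proof also needs both, the first through McDiarmid's inequality. We prove both in the supplement.

## 2. Methodology

### 2.1. Permutation probability

Write $[m]=\{1,\dots,m\}$ and $S-a=S\setminus\{a\}$. For log-weights $z\in\mathbb R^m$ and $a\in S\subseteq[m]$, define
$$
p_z(a\mid S):=\frac{e^{z_a}}{\sum_{b\in S}e^{z_b}},\qquad
f_z(S):=\ln\sum_{b\in S}e^{z_b},\qquad f_z(\emptyset):=0 .
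$$
The *urn started at $S$* has initial contents $S_1=S$. At step $j$ it yields an item $\pi_j\sim p_z(\cdot\mid S_j)$, and its contents become $S_{j+1}=S_j-\pi_j$. Started at $[m]$, it produces a permutation $\pi$ whose law $Q_z$ satisfies
$$
\ln Q_z(\pi)=\sum_{a=1}^m z_a-\sum_{j=1}^m f_z(S_j),\qquad S_j=\{\pi_j,\dots,\pi_m\}. \tag{1}
$$
The first sum does not depend on $\pi$. We will also use Luce's choice axiom, which is immediate from the definition: for distinct $a,b\in S$,
$$
p_z(b\mid S)=\bigl(1-p_z(a\mid S)\bigr)\,p_z(b\mid S-a). \tag{2}
$$

### 2.2. The estimator and its excess risk

Let $\phi$ be a positive link function and let $\mathcal X\subseteq\mathbb R^{n\times m}$ be a set of score matrices. Put $Z=\ln\phi(X)$ entrywise and $\mathcal Z=\{\ln\phi(X):X\in\mathcal X\}$. Under $X$, the ranking of user $i$ has law $P_{X_i}:=Q_{Z_i}$, where the subscript denotes a row.

We observe independent rankings $\Pi_i\sim P_{X_i^\star}$ for some $X^\star\in\mathcal X$. The estimator and the excess risk are
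$$
\hat X\in\operatorname*{arg\,max}_{X\in\mathcal X}\ \sum_{i=1}^n\ln P_{X_i}(\Pi_i),
\qquad
D(X^\star,X):=\frac1n\sum_{i=1}^n \mathrm{KL}\bigl(P_{X_i^\star}\,\|\,P_{X_i}\bigr). \tag{3}
$$
We write $Z^\star$ and $\hat Z$ for the log-weights of $X^\star$ and $\hat X$. The size of the class is measured by
$$
\|Z\|_{\infty,2}:=\Bigl(\sum_{i=1}^n\|Z_i\|_\infty^2\Bigr)^{1/2},
\qquad
g(\mathcal Z):=\int_0^\infty\sqrt{\ln\mathcal N(u,\mathcal Z,\|\cdot\|_{\infty,2})}\,\mathrm du .
$$
Here $\mathcal N$ is the covering number at radius $u$. We allow arbitrary centers. Requiring them to lie in $\mathcal Z$ can only increase $g$, so our upper bounds hold under either convention.

## 3. Theory

By (1), a log-likelihood ratio equals a constant plus a sum $\sum_j h(S_j)$ for some set function $h$. We first give a condition under which such sums concentrate, and then check it for the likelihood. Proofs are in Section A.1.

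### 3.1. Concentration mechanism for listwise ranking

Fix $z^\star\in\mathbb R^m$ and run the urn with probabilities $p:=p_{z^\star}$. Let $h$ be a real function on subsets of $[m]$ with $h(\emptyset)=0$. For the urn started at $S$, put
$$
H_S:=\sum_{j=1}^{|S|}h(S_j).
$$

**Theorem 1.** *Suppose that for all $a\in S\subseteq[m]$,*
$$
\bigl|\,h(S)-\bigl(1-p(a\mid S)\bigr)\,h(S-a)\,\bigr|\le K\,p(a\mid S). \tag{4}
$$
*Then for every $S\subseteq[m]$ and $\lambda\in\mathbb R$,*
$$
\mathbb E\,e^{\lambda(H_S-\mathbb EH_S)}\le e^{|S|\lambda^2K^2/2}.
$$

Condition (4) charges an item, at each step, in proportion to its chance of being drawn at that step. If the weights are comparable and the item stays in the urn until the end, these chances add up to order $\ln m$. This is the logarithm that a worst-case estimate pays. In expectation they add up to one, because the item is drawn exactly once.

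### 3.2. Statistical guarantees

Differences of log-normalizers satisfy (4) with a constant that does not depend on $m$.

**Lemma 1.** *If $z^\star,z,z'\in[-C,C]^m$, then $h=f_z-f_{z'}$ satisfies (4) with $K=2e^{4C}\|z-z'\|_\infty$.*

The centered log-likelihood therefore has sub-Gaussian increments in the norm $\|\cdot\|_{\infty,2}$, which gives the main result.

**Theorem 2.** *In the setting of Section 2.2, suppose that every entry of every $Z\in\mathcal Z$ lies in $[-C,C]$. Then*
$$
\mathbb E\,D(X^\star,\hat X)\le 48\,e^{4C}\,\frac{\sqrt m}{n}\,g(\mathcal Z).
$$

**Corollary 1** (Theorem 2 of Wu et al., 2018). *Under the same conditions, with $C$ bounded by a constant independent of $n$ and $m$,*
$$
D(X^\star,\hat X)=O_{\mathbb P}\!\left(\frac{\sqrt m\,\ln m}{n}\,g(\mathcal Z)\right).
$$

The last statement is not needed for these results. It shows that, in a bound valid for all classes, the factor $\sqrt m/n$ cannot be replaced by one of smaller order.

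**Proposition 1.** *Let $\phi=\exp$, let $n\ge1$, and let $m\ge2$ be even. There is a two-point class $\mathcal X=\mathcal Z\subset[-1,1]^{n\times m}$ such that every estimator $\tilde X$ with values in $\mathcal X$ satisfies*
$$
\max_{X^\star\in\mathcal X}\ \mathbb E\,D(X^\star,\tilde X)\ge\frac{\sqrt m}{8n}\,g(\mathcal Z)>0 .
$$

## 4. Conclusions

We have proved the general excess risk bound for listwise ranking directly from the sequential definition of the model. One recursion takes the place of the exponential representation and the bounded differences analysis. Because it averages over the time at which an item is drawn, it also yields the sharp dependence on the number of items.

## References

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

Ben-Hamou, A., Peres, Y., and Salez, J. Weighted sampling without replacement. *Brazilian Journal of Probability and Statistics*, 2018. arXiv:1603.06556.

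Borga, J. and Dubach, V. The longest increasing subsequences of Luce permutations and permutons. arXiv:2610.30382, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Cao, Z., Qin, T., Liu, T.-Y., Tsai, M.-F., and Li, H. Learning to rank: from pairwise approach to listwise approach. In *ICML*, 2007.

Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

Glynn, P. W. and Ormoneit, D. Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 56:143–146, 2002.

Hajek, B., Oh, S., and Xu, J. Minimax-optimal inference from partial rankings. In *NIPS*, 2014. arXiv:1406.5638.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

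Lan, Y., Liu, T.-Y., Ma, Z., and Li, H. Generalization analysis of listwise learning-to-rank algorithms. In *ICML*, 2009.

Luce, R. D. *Individual Choice Behavior*. Wiley, 1959.

Oh, S., Thekumparampil, K. K., and Xu, J. Collaboratively learning preferences from ordinal data. In *NIPS*, 2015. arXiv:1506.07947.

Plackett, R. L. The analysis of permutations. *Applied Statistics*, 24:193–202, 1975.

Seshadri, A., Ragain, S., and Ugander, J. Learning rich rankings. In *NeurIPS*, 2020. arXiv:2312.15081.

Tewari, A. and Chaudhuri, S. Generalization error bounds for learning to rank: does the length of document lists matter? In *ICML*, 2015. arXiv:1603.01860.

Wang, C., Zhu, H., Zhu, C., Qin, C., and Xiong, H. SetRank: a setwise Bayesian approach for collaborative ranking from implicit feedback. In *AAAI*, 2020. arXiv:2002.09841.

Wu, L., Hsieh, C.-J., and Sharpnack, J. SQL-Rank: a listwise approach to collaborative ranking. In *ICML*, 2018. arXiv:1803.00114.

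Xia, F., Liu, T.-Y., Wang, J., Zhang, W., and Li, H. Listwise approach to learning to rank: theory and algorithm. In *ICML*, 2008.

## A. Supplement to "A Recursive Approach to Listwise Risk Bounds"

### A.1. Proofs in Theory section

Hoeffding's lemma and Dudley's bound are stated and proved in Section A.2.

**Proof of Theorem 1.** Let $F(S):=\mathbb EH_S$, so that $F(\emptyset)=0$. Given that $b$ is drawn first, $H_S$ has the law of $h(S)+H_{S-b}$. Hence
$$
F(S)=h(S)+\sum_{b\in S}p(b\mid S)\,F(S-b). \tag{5}
$$
Fix $a\in S$ and put $\alpha=p(a\mid S)$. From (5), subtract $1-\alpha$ times the same equation for $S-a$. By (2), the result is
$$
F(S)-F(S-a)=\bigl[h(S)-(1-\alpha)h(S-a)\bigr]+\sum_{b\in S-a}p(b\mid S)\,\bigl[F(S-b)-F(S-b-a)\bigr].
$$
The first bracket has absolute value at most $\alpha K$, and the weights in the sum total $1-\alpha$. The sum is empty when $|S|=1$, so induction on $|S|$ gives
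$$
|F(S)-F(S-a)|\le\alpha K+(1-\alpha)K=K. \tag{6}
$$

The inequality in the theorem is trivial for $S=\emptyset$. If it holds for sets smaller than $S$, then
$$
\begin{aligned}
\mathbb Ee^{\lambda H_S}
&=\sum_{b\in S}p(b\mid S)\,e^{\lambda h(S)}\,\mathbb Ee^{\lambda H_{S-b}}\\
&\le e^{(|S|-1)\lambda^2K^2/2}\sum_{b\in S}p(b\mid S)\,e^{\lambda(h(S)+F(S-b))}\\
&\le e^{|S|\lambda^2K^2/2}\,e^{\lambda F(S)}.
\end{aligned}
$$
The last step is Hoeffding's lemma. Indeed, for $b\sim p(\cdot\mid S)$, the variable $h(S)+F(S-b)$ has mean $F(S)$ by (5), and lies in an interval of length $2K$ by (6). ∎

**Proof of Lemma 1.** Fix $a\in S$, put $\alpha=p_{z^\star}(a\mid S)$, and define
$$
G(y):=f_y(S)-(1-\alpha)f_y(S-a),\qquad y\in[-C,C]^m .
$$
The left side of (4) is $|G(z)-G(z')|$. Write $\beta=p_y(a\mid S)$. Differentiating and using (2),
$$
\partial_aG=\beta,\qquad \partial_bG=(\alpha-\beta)\,p_y(b\mid S-a)\quad(b\in S-a),
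$$
and the other partial derivatives vanish. Passing from $z^\star$ to $y$ changes each weight by a factor of at most $e^{2C}$, so $\beta\le e^{4C}\alpha$. Therefore
$$
\|\nabla G(y)\|_1\le\beta+|\alpha-\beta|\le2e^{4C}\alpha .
$$
The mean value theorem on the segment from $z'$ to $z$ gives (4). ∎

**Proof of Theorem 2.** For $Z\in\mathcal Z$, let
$$
L(Z):=\sum_{i=1}^n\ln Q_{Z_i}(\Pi_i),\qquad W(Z):=L(Z)-\mathbb EL(Z).
$$
By (1), user $i$ contributes $-(H_{[m]}-\mathbb EH_{[m]})$ to $W(Z)-W(Z')$, where $h=f_{Z_i}-f_{Z_i'}$ and the urn has log-weights $Z_i^\star$. Lemma 1, Theorem 1 and the independence of users give
$$
\mathbb Ee^{\lambda(W(Z)-W(Z'))}\le e^{\lambda^2\sigma^2\|Z-Z'\|_{\infty,2}^2/2},\qquad\sigma:=2e^{4C}\sqrt m .
$$
For every $X\in\mathcal X$, with $Z=\ln\phi(X)$, definition (3) gives
$$
W(Z)-W(Z^\star)=L(Z)-L(Z^\star)+nD(X^\star,X).
$$
Since $L(\hat Z)\ge L(Z^\star)$ and $W$ is continuous, Dudley's bound yields
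$$
n\,\mathbb ED(X^\star,\hat X)\le\mathbb E\sup_{Z\in\mathcal Z}\bigl(W(Z)-W(Z^\star)\bigr)\le24\,\sigma\,g(\mathcal Z).\qquad∎
$$

**Proof of Corollary 1.** If $m=1$, then $D=0$. Otherwise $\ln m\ge\ln2$, and the claim follows from Theorem 2 and Markov's inequality, since $D\ge0$. ∎

**Proof of Proposition 1.** We use Le Cam's two-point method, together with the reduction of a ranking to disjoint pairs found in Hajek et al. (2014).

Split the items into $m/2$ pairs, and let $v\in\{-1,1\}^m$ take both signs on each pair. For $0\le\epsilon\le1$, put $\kappa(\epsilon)=\mathrm{KL}(Q_{\epsilon v}\|Q_{-\epsilon v})$. Exchanging the items within each pair shows that the reverse divergence is also $\kappa(\epsilon)$.

Record $v_a$ whenever an item $a$ is drawn from a pair that is still intact. Under $Q_{\epsilon v}$, given the past and given that the current draw is of this kind, the sign is positive with probability $\theta=e^\epsilon/(e^\epsilon+e^{-\epsilon})$. The $m/2$ recorded signs are therefore independent and identically distributed. The same holds under $Q_{-\epsilon v}$ with $1-\theta$ in place of $\theta$. By the data processing inequality,
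$$
\kappa(\epsilon)\ge\frac m2\,(2\theta-1)\ln\frac{\theta}{1-\theta}=m\epsilon\tanh\epsilon\ge\frac{m\epsilon^2}{2}.
$$
Since $\kappa$ is continuous and $\kappa(0)=0$, we can choose $\epsilon\in(0,m^{-1/2}]$ with $\kappa(\epsilon)=1/2$.

Let $\mathcal Z$ consist of the two matrices with first row $\pm\epsilon v$ and all other rows zero. Then $g(\mathcal Z)=\epsilon\sqrt{\ln2}\le m^{-1/2}$. By Pinsker's inequality, the two laws of the data are at total variation distance at most $1/2$. Under one of them, $\tilde X$ must therefore be wrong with probability at least $1/4$. A wrong choice has $D=1/(2n)$, so under that law $\mathbb ED\ge1/(8n)\ge\sqrt m\,g(\mathcal Z)/(8n)$. ∎

### A.2. Textbook inequalities

These statements and their proofs are standard; see Boucheron et al. (2013, Chapters 2 and 13).

**Hoeffding's lemma.** *If $\xi$ takes values in an interval of length $2K$, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda\mathbb E\xi+\lambda^2K^2/2}$ for all $\lambda\in\mathbb R$.*

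*Proof.* The function $\psi(\lambda)=\ln\mathbb Ee^{\lambda\xi}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb E\xi$. Its second derivative is the variance of $\xi$ under an exponentially tilted law, so it is at most $K^2$. Apply Taylor's theorem. ∎

**Dudley's bound.** *Let $T$ be a bounded subset of a finite-dimensional normed space, with covering numbers $\mathcal N(u)$, and let $t^\star\in T$. Suppose that $W$ is a process on $T$ with continuous paths, and that $\mathbb Ee^{\lambda(W(s)-W(t))}\le e^{\lambda^2\sigma^2\|s-t\|^2/2}$ for all $s,t\in T$ and $\lambda\in\mathbb R$. Then*
$$
\mathbb E\sup_{t\in T}\bigl(W(t)-W(t^\star)\bigr)\le24\,\sigma\int_0^\infty\sqrt{\ln\mathcal N(u)}\,\mathrm du .
$$

*Proof.* If $\xi_1,\dots,\xi_M$ satisfy $\mathbb Ee^{\lambda\xi_l}\le e^{\lambda^2\tau^2/2}$ for all $\lambda>0$, then Jensen's inequality gives
$$
\mathbb E\max_l\xi_l\le\inf_{\lambda>0}\Bigl(\frac{\ln M}{\lambda}+\frac{\lambda\tau^2}{2}\Bigr)=\tau\sqrt{2\ln M}.
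$$
We may assume $\operatorname{diam}T>0$. Put $u_k=2^{-k}\operatorname{diam}T$ and $T_1=\{t^\star\}$. For $k\ge2$, form $T_k$ by choosing a point of $T$ in each ball of a minimal $u_k$-cover. Every $t\in T$ is within $2u_k$ of some $t_k\in T_k$, so by continuity
$$
W(t)-W(t^\star)=\sum_{k\ge2}\bigl(W(t_k)-W(t_{k-1})\bigr).
$$
As $t$ varies, there are at most $\mathcal N(u_k)^2$ pairs $(t_k,t_{k-1})$, and each has $\|t_k-t_{k-1}\|\le6u_k$. The expected supremum is thus at most
$$
\sum_{k\ge2}12\,\sigma u_k\sqrt{\ln\mathcal N(u_k)}\le24\,\sigma\sum_{k\ge2}\int_{u_{k+1}}^{u_k}\sqrt{\ln\mathcal N(u)}\,\mathrm du .\qquad∎
$$
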